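# A Cubic Law for Train-Once Reinforcement Learning under Elicited Distortion Riskmetrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elicit-to-optimize system learns its environment once and must then supply a policy for whichever distortion riskmetric is elicited. We determine, up to logarithmic factors, how many episodes this takes in a tabular Markov decision process with $S$ states, $A$ actions and horizon $T$. For one Lipschitz distortion riskmetric, $\widetilde O(SAT/\varepsilon^2)$ episodes give an $\varepsilon$-optimal policy, and the same number gives the optimal values of all of them at once. We prove that supplying policies for all of them is polynomially harder: it takes $\widetilde\Theta(SAT\varepsilon^{-2}\min\{S,1/\varepsilon\})$ episodes. More generally, we bound the cost of serving any class of Lipschitz distortion functions by its metric entropy and by the radius on which its members are nearly concave, and we show that the bound is sharp in these parameters. For large state spaces, the exponent of $1/\varepsilon$ is $2$ for concave distortions, $5/2$ for inverse-S distortions, $3$ for general Lipschitz distortions, and $\max\{2,3/\beta\}$ for distortions of smoothness $\beta\in(1,2]$.

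## 1. Introduction

A robo-adviser faces one market and many clients, each with a different attitude to risk (Capponi et al. 2022). Distortion riskmetrics (Wang et al. 2020) describe such an attitude, coherent or not, by a single function on $[0,1]$. Cheng et al. (2023) elicit spectral risk measures through interactive questions. Liu et al. (2026) identify a distortion function among $L$ candidates from noisy answers and pass it to a reinforcement learning (RL) algorithm designed for the whole family. Their elicitation stage has a convergence rate, but their optimization stage has no finite-sample guarantee. Market data are collected once, while preferences arrive later, possibly after the client has seen what the fitted model offers. The guarantee one wants is therefore simultaneous: a single data set should yield a near-optimal policy for every preference that elicitation might return.

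Existing results suggest that such a guarantee should be almost free. Regret bounds are known for a fixed Lipschitz risk measure (Bastani et al. 2022, Chen et al. 2024), with near-minimax rates for CVaR (Wang et al. 2023, Chen 2026). All Lipschitz risks of a fixed policy can be evaluated together at the parametric rate (Huang et al. 2021), and its return distribution costs little more than its mean (Rowland et al. 2024). Wan et al. (2026) obtain the parametric rate for optimization over contextual-bandit policy classes of bounded dimension. For expected rewards, a list of $m$ objectives costs only a factor $\log m$ (Chen and Zhang 2026), and so does their entire convex hull under a generative model (Wang 2026). The larger factor $S$ of reward-free exploration (Jin et al. 2020, Ridel and Cohen 2026) arises when the reward function is arbitrary. Here the loss is one known scalar, and only the weighting of its probabilities varies.

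In this paper, we show that the simultaneous guarantee is not free, and we find its price. Let $Q$ be the metric entropy of the class of distortion functions, and let $r$ be the radius on which they are concave up to an error $\varepsilon$. Up to logarithmic factors, the worst-case number of episodes is
$$
SAT\left(\frac1{\varepsilon^2}+\frac{\min\{S,\,Q,\,1/r\}}{r^2}\right).
$$
The second term comes from non-concavity. A client whose distortion has a convex kink wants a tail probability steered to a particular value. Small features elsewhere in the distortion can dictate the action taken in about $1/r$ states. To hit the kink for every such pattern, the learner must know transition vectors in total variation.

We make three contributions. (i) We give an online algorithm that attains the displayed bound for every class of Lipschitz distortions, monotone or not (Theorem 1). (ii) We prove a matching lower bound throughout the range of the parameters (Theorem 2). To our knowledge, this is the first proof that optimizing all distortion riskmetrics has a larger accuracy exponent than optimizing each one. (iii) We derive the sharp rates of the standard classes (Theorem 3). In particular, for large state spaces, serving all $\beta$-smooth preferences costs only logarithmic factors exactly when $\beta\ge3/2$.

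Section 2 sets up the problem. Section 3 develops the algorithm and Section 4 proves the lower bound. Section 5 treats the standard classes, and Section 6 concludes.

## 2. Notation and Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Let $\mathcal H$ be the set of $1$-Lipschitz functions $h:[0,1]\to\mathbb R$ with $h(0)=0$. A $\Lambda$-Lipschitz distortion reduces to this case on dividing $h$ and $\varepsilon$ by $\Lambda$.

**Definition 1.** The *distortion riskmetric* of a loss $X\in[0,1]$ under $h\in\mathcal H$ is $\rho_h(X)=\int_0^1h(\mathbb P(X\ge x))\,\mathrm dx$.

It follows that
$$
|\rho_h(X)-\rho_{h'}(X)|\le\|h-h'\|_\infty,\qquad |\rho_h(X)-\rho_h(X')|\le\mathbb E|X-X'|. \tag{1}
$$

An episode starts in a fixed state $s_0$ and has stages $t=0,\dots,T-1$. A *cell* is a triple $e=(t,s,a)$, and there are $N=SAT$ cells. From cell $e$, the next state $s'$ has an unknown law $P_e$, and a known cost $\ell_t(s,a,s')\in[-1,1]$ is paid. The loss $X^\pi$ of a policy $\pi$ is its total cost, truncated to $[0,1]$. Policies may be randomized and history-dependent, and the law of $X^\pi$ includes their randomization. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2N/\varepsilon)$.

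**Definition 2.** For $\mathcal C\subset\mathcal H$, let $K^*(\mathcal C,\varepsilon)$ be the least $K$ for which some learner runs $K$ episodes and then outputs policies $(\pi_h)_{h\in\mathcal C}$ such that, for all costs and transition laws,
$$
\mathbb P\Big(\rho_h(X^{\pi_h})\le\inf_\pi\rho_h(X^\pi)+\varepsilon\ \text{ for all }h\in\mathcal C\Big)\ge\tfrac34 .
$$

**Definition 3.** Let $0<\varepsilon\le r\le1$. At accuracy $\varepsilon$, the class $\mathcal C$ has *concavity radius* $r$ if, for all $h\in\mathcal C$ and $p\in[0,1]$, some $g_h(p)\in[-1,1]$ satisfies
$$
h(p')\le h(p)+g_h(p)(p'-p)+\varepsilon\qquad\text{whenever }|p'-p|\le r. \tag{2}
$$
It has *entropy* $Q$ if at most $\exp(Q)$ sup-norm balls of radius $6\varepsilon$, centered in $\mathcal C$, cover it.

Every class has radius $\varepsilon$, and a class of concave functions has radius $1$. The radius also limits the entropy.

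**Lemma 1.** *A class with concavity radius $r$ has entropy $C(\varepsilon^{-1/2}+1/r)$.*

*Proof of Lemma 1.* Let $a=2\varepsilon/r^2$ and $F(p)=h(p)-ap^2$. Let $\bar F$ be the least concave majorant of $F$, and put $E=\bar F-F$. Suppose that $E$ has a positive maximum at $p$. Then $\bar F$ is affine on an interval $[p_0,p_1]\ni p$ with $E(p_0)=E(p_1)=0$. For $y=\min\{r,p-p_0,p_1-p\}$, adding (2) at $p\pm y$ gives
$$
E(p+y)+E(p-y)-2E(p)\ge2ay^2-2\varepsilon .
$$
The left side is nonpositive, so $y<r$. Hence one of $p\pm y$ is an endpoint, the left side is at most $-E(p)$, and $E(p)\le2\varepsilon$.

For $\varepsilon\le\Lambda$, the concave $\Lambda$-Lipschitz functions on $[0,1]$ that vanish at $0$ have an $\varepsilon$-net of size $\exp(C\sqrt{\Lambda/\varepsilon})$ (Bronshtein 1976). Applied to $\bar F$ with $\Lambda=1+2a$, this covers $\mathcal C$ by the stated number of balls of radius $3\varepsilon$. Moving their centers into $\mathcal C$ doubles the radius. ∎

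We use two concentration inequalities for $n$ independent copies of a variable with standard deviation $\sigma$ and range of length $R$. Each fails with probability at most $2\exp(-x)$. By Bernstein's inequality, the sample mean is within $\sigma\sqrt{2x/n}+2Rx/(3n)$ of the mean. By Maurer and Pontil (2009, Theorem 10), for $n\ge2$ the square root of the unbiased sample variance is within $R\sqrt{2x/(n-1)}$ of $\sigma$.

Finally, let $D_t$ be a function of the history before action $a_t$, with $|D_t|\le R$. Write $D_t+\Delta_t$ and $\sigma_t^2$ for the conditional mean and variance of $D_{t+1}$ given this history and $a_t$. If $\tau\le T$ and the event $\{t<\tau\}$ is determined by the same information, telescoping gives
$$
\mathbb ED_\tau-D_0=\mathbb E\sum_{t<\tau}\Delta_t, \tag{3}
$$
$$
\mathbb E\sum_{t<\tau}\sigma_t^2=\mathbb ED_\tau^2-D_0^2+\mathbb E\sum_{t<\tau}\big[D_t^2-(D_t+\Delta_t)^2\big]\le R^2+2R\,\mathbb E\sum_{t<\tau}|\Delta_t|. \tag{4}
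$$

## 3. Train-Once Reinforcement Learning

Fix an integer $K\ge N/\varepsilon$. Put $\lambda=\log(2NK)$ and $n_0=\lceil C_0\lambda^2\rceil$, where $C_0$ is a large absolute constant. For counts $n(e)$, define $b(e)=n_0/\max\{n(e),n_0\}$.

### 3.1. Exploration

We first collect data that cover every policy. The reward-agnostic bounds of Li et al. (2023) and Ridel and Cohen (2026) contain terms of higher order in $S$, which can dominate in our regime. The procedure below avoids them. It combines the counting of update histories in Zhang et al. (2024), resampling in the spirit of Moser and Tardos (2010), and replayed episodes as in Chen and Zhang (2026).

**Proposition 1.** *A procedure using $23K$ episodes returns counts $n(e)\in\{0\}\cup[n_0,K]$ and, for each cell, a training sample and a reserve sample of size $n(e)$. With probability $0.99$, it coincides with an experiment in which, given the counts, these samples are independent draws from $P_e$. In that experiment, with probability at least $0.97$,*
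$$
\sup_\pi\mathbb E^\pi\min\Big\{1,\sum_tb(e_t)\Big\}\le\kappa:=C\lambda^3N/K. \tag{5}
$$

*Proof of Proposition 1.* **Step 1: the procedure.** For now, allow access to a simulator. There are $K$ rounds, each consisting of a planning pass and one episode. Let $\nu(e)$ count the visits of these episodes to $e$.

Each cell also counts its visits since its last *reset*. When this counter reaches some $n\in\{n_0,2n_0,4n_0,\dots\}$, the cell is *refreshed* at the end of the round. Two new batches $Z,Z'$ of $n$ simulated transitions replace the old ones, and $\zeta(e)=\sqrt{n_0/n}$. A reset deletes the batches and sets the counter to zero. A cell without batches has $\zeta(e)=1$.

The planning pass starts from $V_T=0$ and works backward. At stage $t$, let $ZV$ and $\sigma_Z$ be the sample mean and sample standard deviation of $V=V_{t+1}$ on $Z$. A cell of this stage that holds batches is reset unless
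$$
|\sigma_Z-\sigma_{Z'}|\le4\zeta\quad\text{and}\quad|ZV-Z'V|\le4\zeta\sigma_Z+10\zeta^2. \tag{6}
$$
Put $q(e)=\min\{1,ZV+6\zeta\sigma_Z+24\zeta^2\}$ if $e$ still holds batches, and $q(e)=1$ otherwise. Let $V_t(s)=\max_aq(t,s,a)$. The episode follows the maximizing actions. After round $K$, set $n(e)=\nu(e)\mathbf 1\{\nu(e)\ge n_0\}$ and draw the two final samples.

**Step 2: resets are rare.** Let $\sigma$ be the standard deviation of $V$ under $P_e$. Call $Z$ *accurate* for $V$ if $|ZV-P_eV|\le2\zeta\sigma+\zeta^2$ and $|\sigma_Z-\sigma|\le2\zeta$. For a fixed $V$, this fails with probability at most $4\exp(-n_0)$. If both batches are accurate, then (6) holds.

Represent the batches of the $j$th refresh of $e$ as prefixes of two independent infinite lists indexed by $(e,j)$. Record the refreshes and resets, in order, as a word over $2N$ symbols. Fix a word that ends with its $N$th reset. Each of its resets concerns a different pair of lists. The word determines the batch size, and the tested function $V$ is determined by the word and the lists of later stages. Conditioning from the last stage backward, the probability that this word is a prefix of the record is at most $(8\exp(-n_0))^N$.

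A *life* of a cell is a period between its resets. It contains at most $J_0=\lceil\log_2(2K)\rceil$ refreshes. Hence a feasible word of this kind has length at most $3NJ_0$, and there are at most $(2N+1)^{3NJ_0}$ such words. By the choice of $n_0$, fewer than $N$ resets occur, except with probability $0.01$.

**Step 3: passed tests are reliable.** Fix a list used for $Z'$, and consider the modified run in which its tests are always declared passed. That run is independent of the list, and it agrees with the true run through the last test of the list. There are at most $NK$ such lists, each tested at most $K$ times. So, except with probability $4NK^2\exp(-n_0)\le0.01$, the batch $Z'$ is accurate in every test.

On this event, (6) implies $|\sigma_Z-\sigma|\le6\zeta$ and $|ZV-P_eV|\le6\zeta\sigma_Z+23\zeta^2$. Thus every cell in every round satisfies
$$
\min\{1,P_eV+\zeta^2\}\le q(e)\le P_eV+12\zeta\sigma+119\zeta^2. \tag{7}
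$$

**Step 4: coverage.** We always have $\zeta(e)^2\ge b(e)$. By backward induction and the left side of (7), the value $V_0(s_0)$ of every round bounds the left side of (5).

Fix a round $k$, and take expectations over its episode. Let $Y_k=\mathbb E\sum_t\zeta(e_t)^2$ and $B=\mathbb E\sum_t(12\zeta\sigma+119\zeta^2)(e_t)$. Since $V_T=0$, equations (3) and (7) give $V_0(s_0)\le B$, and the equality in (4) gives $\mathbb E\sum_t\sigma_t^2\le2B$. By the Cauchy–Schwarz inequality, $B\le12\sqrt{2BY_k}+119Y_k$. Hence $V_0(s_0)\le CY_k$.

Let $R_k\in[0,T]$ be the realized value of $\sum_t\zeta(e_t)^2$. Each life contributes at most $n_0(J_0+1)$ to $\sum_kR_k$, and there are fewer than $2N$ lives. The process $\exp(\sum_k(Y_k/2-R_k)/T)$ is a supermartingale. Therefore $\sum_kY_k\le2\sum_kR_k+10T$, except with probability $0.01$. Some round thus has $Y_k\le C\lambda^3N/K$, which proves (5).

**Step 5: removing the simulator.** At any time, at most $6\nu(e)$ draws from $e$ have been requested, and none while $\nu(e)<n_0$. In each round, run $22$ further episodes of the same policy, and let $\nu'(e)$ count their visits to $e$. Couple these episodes with the simulator by letting both read one independent list of transitions per cell, in order. The procedure can be carried out as long as it requests only entries that these episodes have revealed.

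If the policy of a round visits $e$ with probability $p$, then $\exp(\nu(e)-\nu'(e)/12)$ is multiplied in expectation by at most $(1+1.72p)(1-0.079p)^{22}\le1$. By Ville's inequality, except with probability $0.01$, all cells satisfy $\nu(e)-\nu'(e)/12\le\log(100N)\le n_0/2$ in all rounds. Then $\nu'(e)\ge6\nu(e)$ whenever $\nu(e)\ge n_0$. ∎

From now on, we work in the experiment of Proposition 1 and condition on counts that satisfy (5).

### 3.2. Planning for Linear Objectives

Round all costs down to multiples of $1/M$, where $M=\lceil T/\varepsilon\rceil$. By (1), this changes every risk value by at most $\varepsilon$. The *survival vector* of $\pi$ is $G^\pi=(\mathbb P(X^\pi\ge x/M))_{x=1}^M$. Its risk is $\rho_h(G^\pi)$, where $\rho_h(G)=M^{-1}\sum_xh(G_x)$.

Let $\widehat P$ be the empirical kernel of the training samples, with an arbitrary fixed law where $n(e)=0$. Let $\widehat G^\pi$ be the survival vector under $\widehat P$. The sets $\mathcal G=\{G^\pi\}$ and $\widehat{\mathcal G}=\{\widehat G^\pi\}$ are polytopes.

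For $\|w\|_1\le1$, consider the terminal disutility $u_w(X)=\sum_xw_x\mathbf 1\{X\ge x/M\}$. We minimize its expectation under $\widehat P$ by dynamic programming on the state augmented with the accumulated cost, as in Bäuerle and Glauner (2021). Let $V^w_t\in[-1,1]$ be the value functions and $\pi^w$ a deterministic greedy policy. The initial value is $V_0^w=\min_{G\in\widehat{\mathcal G}}\langle w,G\rangle$.

The next result shows that these linear problems are all solved together at the rate of a single one. Its proof chains increments of optimal values, a device that Wang (2026) uses for reward hulls.

**Proposition 2.** *Suppose that $\lambda^2\kappa\le c$, and put $\delta=C\lambda\sqrt\kappa$. With probability at least $0.98$:*

*(i) $\langle w,G^{\pi^w}\rangle\le V_0^w+\delta$ for all $\|w\|_1\le1$;*

*(ii) the Hausdorff distance between $\mathcal G$ and $\widehat{\mathcal G}$ in the maximum norm is at most $\delta$;*

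*(iii) $\|\widehat G^{\pi^w}-G^{\pi^w}\|_\infty\le C\sqrt{S\kappa}$ for all $\|w\|_1\le1$.*

*Proof of Proposition 2.* Let $\tau$ be the first $t$ with $\sum_{k\le t}b(e_k)>1$, or $T$ if there is none. By (5), under every policy,
$$
\mathbb P(\tau<T)\le\kappa,\qquad\mathbb E\sum_{t<\tau}b(e_t)\le\kappa .
$$

Write $u_w$ as the difference of the nondecreasing functions generated by the positive and negative parts of $w$. Round both down to multiples of $2^{-j}$. This gives $w^j$ with $\|w^j\|_1\le1$ and $\|u_w-u_{w^j}\|_\infty\le2^{-j}$. The vector $w^j$ is an average of $2^j$ zero or signed unit vectors, so it has at most $(2M+1)^{2^j}$ possible values. Put $w^0=0$ and $D^j=V^{w^j}-V^{w^{j-1}}$, so that $|D^j|\le3\cdot2^{-j}$.

For fixed $(w^j,w^{j-1})$, the function $D^j_{t+1}$ is independent of the training samples of stage $t$. Apply Bernstein's inequality with $x=2^jn_0$. Take a union bound over $j\ge1$, these pairs, the cells, and the at most $2TM+1$ accumulated costs. With probability $0.99$,
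$$
|(P_e-\widehat P_e)D^j_{t+1}|\le\sqrt{2^{j+1}b(e)}\,\sigma(D^j_{t+1})+4b(e) \tag{8}
$$
in all cases, where $\sigma$ is the standard deviation under $P_e$. The bound is trivial when $n(e)=0$.

Let $\eta$ be the supremum of $\mathbb E^\pi\sum_{t<\tau}|(P_{e_t}-\widehat P_{e_t})V^w_{t+1}|$ over all $w$ and $\pi$. The drift of $V^w$ is
$$
\Delta_t=(\widehat P_{e_t}V^w_{t+1}-V^w_t)+(P_{e_t}-\widehat P_{e_t})V^w_{t+1}. \tag{9}
$$
The first term is nonnegative, so by (3) its expected sum is at most $2+\eta$. Thus $\mathbb E\sum_{t<\tau}|\Delta_t|\le2+2\eta$. Applying this to $w^j$ and $w^{j-1}$ in (4) gives
$$
\mathbb E\sum_{t<\tau}\sigma^2(D^j_{t+1})\le30\cdot2^{-j}(1+\eta).
$$
Sum (8) over $t<\tau$ and $j\le J=\lceil\log_2(TK)\rceil$, and use the Cauchy–Schwarz inequality. The remainder $V^w-V^{w^J}$ contributes at most $2T2^{-J}\le\kappa$. Hence
$$
\eta\le J\big(8\sqrt{\kappa(1+\eta)}+4\kappa\big)+\kappa ,
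$$
and so $\eta\le C\lambda\sqrt\kappa$.

By (3) and (9), every policy satisfies $\langle w,G^\pi\rangle\ge V_0^w-\eta-2\kappa$. For $\pi^w$, the first term in (9) vanishes, so $\langle w,G^{\pi^w}\rangle\le V_0^w+\eta+2\kappa$. This proves (i). It also shows that the minima of $\langle w,\cdot\rangle$ over $\mathcal G$ and $\widehat{\mathcal G}$ differ by at most $\delta$, which gives (ii) by convex separation.

For (iii), assume $S\kappa\le1$, since otherwise there is nothing to prove. With probability $0.99$, we have $|P_e(s')-\widehat P_e(s')|\le\sqrt{2P_e(s')b(e)}+b(e)$ for all $e$ and $s'$. Centering $V$ and using the Cauchy–Schwarz inequality, every $V\in[0,1]^S$ then satisfies
$$
|(P_e-\widehat P_e)V|\le\sqrt{2Sb(e)}\,\sigma(V)+Sb(e).
$$
Apply this to the empirical value function of $\pi^w$ for the payoff $\mathbf 1\{X\ge x/M\}$. By (4), its expected absolute drift $\eta'$ before $\tau$ obeys $\eta'\le\sqrt{2S\kappa(1+2\eta')}+S\kappa$. So $\eta'\le C\sqrt{S\kappa}$, and (3) gives (iii). ∎

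By (ii), $\widetilde O(N/\varepsilon^2)$ episodes determine the optimal values of all $h\in\mathcal H$ to within $O(\varepsilon)$. The remaining task is to attain these values.

### 3.3. Policy Construction

We steer toward the empirically optimal law by exponential weights, as in approachability methods for constrained RL (Miryoosefi et al. 2019). The steering term receives the weight $\mu=8\varepsilon/r$. Its statistical error then only needs to be of order $r$, rather than $\varepsilon$.

**Algorithm 1 (Policy for a distortion function $h$).**

1. Choose $G^\circ\in\arg\min_{G\in\widehat{\mathcal G}}\rho_h(G)$. Put $w_x=g_h(G^\circ_x)/M$, $m=\lfloor1/\kappa\rfloor$ and $\gamma=\sqrt{2\log(2M)/m}$.
2. For $i=1,\dots,m$:
   - Let $v_i$ be the average of the $2M$ signed unit vectors $v$, with weights proportional to $\exp\big(\gamma\sum_{k<i}\langle v,Y_k-G^\circ\rangle\big)$.
   - Let $\pi_i$ be the greedy policy for $(w+\mu v_i)/(1+\mu)$.
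   - Form an estimate $Y_i\in[0,1]^M$ of $G^{\pi_i}$.
3. Output the policy that draws $i$ uniformly at the start of an episode and follows $\pi_i$. Its survival vector is $\bar G=m^{-1}\sum_iG^{\pi_i}$.

If $S\le Q$, take $Y_i=\widehat G^{\pi_i}$. Otherwise, simulate one episode of $\pi_i$ from reserve transitions not yet used in this run of the algorithm, and take $Y_i=(\mathbf 1\{X\ge x/M\})_x$. If this episode reaches a cell with $n(e)<(1+Q)n_0$, abandon it and set $Y_i=0$. Runs for different $h$ share the same reserve.

**Lemma 2.** *Suppose that Proposition 2(iii) holds and $(\lambda+\min\{S,Q\})\kappa\le cr^2$. Fix at most $\exp(Q)$ distortion functions. With probability at least $0.99$, Algorithm 1 satisfies, for each of them,*
$$
\|\bar G-G^\circ\|_\infty\le\frac1m\sum_i\langle v_i,G^{\pi_i}-G^\circ\rangle+\frac r8. \tag{10}
$$

*Proof of Lemma 2.* Let $\bar Y=m^{-1}\sum_iY_i$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives
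$$
\|\bar Y-G^\circ\|_\infty\le\frac1m\sum_i\langle v_i,Y_i-G^\circ\rangle+\sqrt{2\log(2M)/m}.
$$
The last term is at most $r/24$. It therefore suffices to bound both $\|\bar Y-\bar G\|_\infty$ and $m^{-1}\sum_i\langle v_i,Y_i-G^{\pi_i}\rangle$ by $r/24$. If $S\le Q$, this follows from Proposition 2(iii).

Otherwise, condition on the training samples, fix $h$, and extend each reserve to an infinite independent list. By (5), an episode is abandoned with probability at most $(1+Q)\kappa$. So the conditional mean of $Y_i$ is within $(1+Q)\kappa$ of $G^{\pi_i}$ in the maximum norm. By Azuma's inequality, except with probability $\exp(-Q)/200$, both quantities are at most
$$
(1+Q)\kappa+C\sqrt{(Q+\lambda)/m}\le r/24 .
$$

It remains to check that no reserve runs out. By (5), each episode visits a cell with $n(e)\ge(1+Q)n_0$ with conditional probability at most $\kappa n(e)/n_0$. The number $U$ of its uses therefore satisfies $\mathbb E\exp(U)\le\exp(2n(e)/n_0)$, so $\mathbb P(U>n(e))\le\exp(-n(e)/2)$. The sum over such cells is at most $\exp(-Q)/200$. A union bound over the distortion functions completes the proof. ∎

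### 3.4. Sample Complexity Analysis

We can now bound the cost of serving an arbitrary class.

**Theorem 1.** *If $\mathcal C\subset\mathcal H$ has concavity radius $r$ and entropy $Q$ at accuracy $\varepsilon$, then*
$$
K^*(\mathcal C,20\varepsilon)\le CN\log^5\!\Big(\frac{2N}\varepsilon\Big)\left(\frac1{\varepsilon^2}+\frac{\min\{S,Q,1/r\}}{r^2}\right).
$$

*Proof of Theorem 1.* By Lemma 1 and the inequality $\varepsilon^{-1/2}r^{-2}\le\varepsilon^{-2}+r^{-3}$, it suffices to prove the bound with $\min\{S,Q\}$ in the numerator. For $K$ of that order, the hypotheses of Proposition 2 and Lemma 2 hold, and $\delta\le\varepsilon/9$. Run Algorithm 1 for every center of the cover. The conclusions of Proposition 1, Proposition 2 and Lemma 2 hold together with probability greater than $3/4$.

Fix a center $h$. By (2), for every $G\in[0,1]^M$,
$$
\rho_h(G)\le\rho_h(G^\circ)+\langle w,G-G^\circ\rangle+\varepsilon\qquad\text{if }\|G-G^\circ\|_\infty\le r. \tag{11}
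$$
For $G\in\widehat{\mathcal G}\setminus\{G^\circ\}$, apply (11) to $G^\circ+\theta(G-G^\circ)\in\widehat{\mathcal G}$ with $\theta=\min\{1,r/\|G-G^\circ\|_\infty\}$. Since $G^\circ$ is a minimizer, all $G\in\widehat{\mathcal G}$ satisfy
$$
\langle w,G-G^\circ\rangle\ge-\varepsilon-(\varepsilon/r)\|G-G^\circ\|_\infty. \tag{12}
$$

Put $y=\|\bar G-G^\circ\|_\infty$. Proposition 2(i) and $\mu\le8$ give $\langle w+\mu v_i,G^{\pi_i}-G^\circ\rangle\le9\delta\le\varepsilon$. Averaging over $i$ and using (10), we obtain
$$
\langle w,\bar G-G^\circ\rangle+8\varepsilon y/r\le2\varepsilon. \tag{13}
$$
By Proposition 2(ii), some point of $\widehat{\mathcal G}$ is within $\delta$ of $\bar G$. Applying (12) to that point gives $\langle w,\bar G-G^\circ\rangle\ge-2\varepsilon-\varepsilon y/r$. Together with (13), this forces $y\le4r/7$.

Hence (11) applies to $\bar G$, and (13) yields $\rho_h(\bar G)\le\rho_h(G^\circ)+3\varepsilon$. By Proposition 2(ii) again, $\rho_h(G^\circ)\le\min_{\mathcal G}\rho_h+\delta$. So the output is $4\varepsilon$-optimal for $h$ under the rounded costs.

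Assign to each member of $\mathcal C$ the policy of a center within $6\varepsilon$ of it. By (1), this adds at most $12\varepsilon$, and the rounding adds at most $2\varepsilon$. ∎

The guarantee holds on one event for the whole class. It can therefore be combined with any elicitation method, including one whose questions depend on the training data.

## 4. Minimax Lower Bound

Assume that $A\ge2$, $S\ge4$ and $T\ge2\log_2S$. We hide many transition vectors in the environment, as in the reward-free lower bound of Jin et al. (2020). We reach them as in Domingues et al. (2021) and single one out by a code, as in Wang (2026). The new ingredient is a family of distortion functions that forces the policies to reveal these vectors, although the cost function never changes.

### 4.1. Distinguishing Distortion Functions

Fix $\varepsilon\le r\le1/20$ and an integer $1\le d\le1/(8r)$. Let block $0$ be $[0,1/2]$, and divide $[1/2,1]$ into equal blocks $1,\dots,2d$, from left to right. Divide each block $k$ into five equal intervals. Call the first, third and fifth its *windows*, with centers $p_{k1}<p_{k2}<p_{k3}$ and half-length $a_k$. Thus $a_0=1/20$, and $a_k=1/(40d)$ for $k\ge1$. For $y\in[-1,1]$, define
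$$
f_k(y)=h(p_{k1}-a_ky)+2h(p_{k2}+a_ky)+h(p_{k3}-a_ky).
$$

**Lemma 3.** *For each $\varphi\in\{\pm1\}^{2d}$, there is an increasing $h_\varphi\in\mathcal H$ such that, with $\Gamma=\varepsilon/20$:*

*(i) $f_0(y)\ge f_0(0)$ for all $y$, and $f_0(y)\ge f_0(0)+\varepsilon/4$ for $|y|\ge20r$;*

*(ii) $f_k(y)=f_k(0)-\Gamma\varphi_ky$ for $1\le k\le2d$.*

*The derivative of $h_\varphi$ has oscillation at most $\varepsilon/r$ and Lipschitz constant at most $\varepsilon/r^2$. If $r=\varepsilon$ and $d\le1/(4\sqrt\varepsilon)$, there are also increasing convex functions in $\mathcal H$ that satisfy (i) and (ii).*

*Proof of Lemma 3.* On block $0$, let
$$
h_\varphi'(p)=\frac12+\frac{\varepsilon}{4r}\max\Big\{-1,\min\Big\{1,\frac{p-1/4}r\Big\}\Big\}.
$$
Then $f_0(y)-f_0(0)=\frac\varepsilon{2r}\int_0^{|y|/20}\min\{1,x/r\}\,\mathrm dx$, which gives (i).

Put $\bar g=1/2+\varepsilon/(4r)$. On the three windows of block $k\ge1$, let the slopes be $\bar g$, $\bar g-\varphi_k\varepsilon d$ and $\bar g$, and interpolate the slope linearly between windows. Then $f_k$ is affine with slope $-2a_k\varphi_k\varepsilon d=-\Gamma\varphi_k$. All slopes of $h_\varphi$ lie in $[1/4,7/8]$. The bounds on the derivative follow from $\varepsilon d\le\varepsilon/(8r)$ and $20\varepsilon d^2\le\varepsilon/r^2$.

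For the convex version, use the window slopes $g_k-\varepsilon d$, $g_k-\varphi_k\varepsilon d$ and $g_k+\varepsilon d$, where $g_k=3/4+(2k-1)\varepsilon d$. The derivative is then nondecreasing and at most $3/4+4\varepsilon d^2\le1$, and (ii) is unchanged. ∎

### 4.2. The Environment

For $U\in[0,1]$ and $y\in\{\pm1\}$, define the loss
$$
X(U,y)=\sum_{k=0}^{2d}W_k\Big(\mathbf 1\{U\le p_{k1}-a_ky\}+2\cdot\mathbf 1\{U\le p_{k2}+a_ky\}+\mathbf 1\{U\le p_{k3}-a_ky\}\Big),
$$
where $W_0=1/8$ and $W_k=1/(16d)$ for $k\ge1$. The indicator events are nested, so $X$ takes at most $6d+4$ values, all in $[0,1]$. Create an absorbing state for each value, and charge that value on first entry. All other costs are zero. To *emit* $(k,y)$ means to draw $U$ uniformly from block $k$ and move to the state with value $X(U,y)$.

Let $S_0$ be the largest power of two not exceeding $S/2$. During the first $\log_2S_0$ stages, the moves $s\mapsto2s$ and $s\mapsto2s+1$ modulo $S_0$ let the policy select any of $S_0$ states. From then through stage $T-3$, one action waits in place. Every other cell of these states at stages $\log_2S_0,\dots,T-2$ is an *arm*. Each episode uses exactly one arm, and the number $n$ of arms satisfies $N/16\le n\le N$.

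Suppose that $8\log N\le d\le S/24$. Choose codewords $z_1,\dots,z_n\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Greedy selection finds them, since a ball of radius $d/4$ contains a fraction at most $\exp(-d/8)$ of the cube. Add $2d$ *hub* states $(i,\pm)$, $1\le i\le d$. The total number of states is at most $S_0+8d+4\le S$.

The unknown parameter is $\theta=(\theta_{ji})\in\{\pm1\}^{n\times d}$. Put $\alpha=2000r$, and assume that $\alpha\le10^{-4}$.

- With probability $1/4$, arm $j$ picks $i$ uniformly and emits $(d+i,z_{ji})$. Otherwise, it moves to hub $(i,\pm)$ with conditional probability $(1\pm\alpha\theta_{ji})/(2d)$.
- At hub $(i,\pm)$, the actions are $a\in\{-1,1\}$ and copies of them. With probability $2/3$, the hub emits $(0,a)$. Otherwise, it emits $(i,\pm a)$.

Given a policy, let $\omega_j$ be the probability that it uses arm $j$. Write its mean action at hub $(i,\pm)$ after arm $j$ as $u_{ji}\pm v_{ji}$, so that $|u_{ji}|+|v_{ji}|\le1$. These numbers do not depend on $\theta$.

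Each block is emitted with probability equal to its length, so $U$ is uniform on $[0,1]$. Given the block $k$, the sign is independent of $U$ and has mean $y_k$, where
$$
y_0=\frac1d\sum_{j,i}\omega_j(u_{ji}+\alpha\theta_{ji}v_{ji}),\qquad y_i=\sum_j\omega_j(v_{ji}+\alpha\theta_{ji}u_{ji}),\qquad y_{d+i}=\sum_j\omega_jz_{ji}. \tag{14}
$$
The three nested events of block $k$ have probabilities $p_{k1}-a_ky_k$, $p_{k2}+a_ky_k$ and $p_{k3}-a_ky_k$. Consequently,
$$
\rho_h(X^\pi)=\sum_{k=0}^{2d}W_kf_k(y_k). \tag{15}
$$

### 4.3. Lower Bound Analysis

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $0<\varepsilon\le r\le c$.*

*(i) If $\mathcal C$ contains $h(p)=p$, then $K^*(\mathcal C,\varepsilon)\ge cN/\varepsilon^2$.*

*(ii) Let $8\log N\le d\le\min\{S/24,1/(8r)\}$, and let $\mathcal C$ be either family of $4^d$ functions in Lemma 3. Then*
$$
K^*(\mathcal C,c\varepsilon)\ge c\,\frac{Nd}{r^2}.
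$$

*Proof of Theorem 2.* Part (i) is the usual bandit argument. Let every arm give a Bernoulli$(1/2)$ loss, except for one arm whose mean is $1/2-4\varepsilon$. An $\varepsilon$-optimal policy uses that arm with probability at least $3/4$, and so identifies it. Compare with the environment that has no special arm, and average over the choice of arm. The chain rule for relative entropy and Pinsker's inequality give $3/4\le1/n+C\varepsilon\sqrt{K/n}$.

For (ii), put $\eta=10^{-4}$, and suppose that a learner achieves accuracy $\eta\Gamma$ with $K$ episodes. Fix an arm $j$ and a pattern $\xi\in\{\pm1\}^d$, and let $\varphi=(\xi,z_j)$. By (15) and Lemma 3, $\rho_{h_\varphi}(X^\pi)$ equals a quantity independent of $\pi$ plus
$$
R(\pi)=\frac{f_0(y_0)-f_0(0)}8+\frac\Gamma{16d}\sum_{k=1}^{2d}(1-\varphi_ky_k).
$$
Every summand is nonnegative.

Consider the policy with $\omega_j=1$, $v_{ji}=(1-\alpha)\xi_i$ and $u_{ji}=-\alpha\theta_{ji}v_{ji}$. By (14), it has $y_0=0$ and $\xi_iy_i=(1-\alpha)(1-\alpha^2)\ge1-2\alpha$. Thus $\inf R\le\Gamma\alpha/8$. On the success event, the learner's policy for $h_\varphi$ therefore has $R\le2\eta\Gamma$. This has three consequences.

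1. By Lemma 3(i), $|y_0|<20r=\alpha/100$.
2. By the separation of the codewords, $(1-\omega_j)/2\le d^{-1}\sum_i(1-z_{ji}y_{d+i})\le32\eta$. So $1-\omega_j\le64\eta$.
3. We have $d^{-1}\sum_i|y_i-\xi_i|\le32\eta$ and $|y_i-v_{ji}|\le2(1-\omega_j)+\alpha\le129\eta$. So $d^{-1}\sum_i|v_{ji}-\xi_i|\le161\eta$.

From this policy alone, the learner can compute
$$
\Phi_j(\xi)=-\frac1{\alpha d}\sum_{j',i}\omega_{j'}u_{j'i}.
$$
By (14), $\Phi_j(\xi)=d^{-1}\sum_{j'}\omega_{j'}\langle\theta_{j'},v_{j'}\rangle-y_0/\alpha$. The three consequences give
$$
\Big|\Phi_j(\xi)-\frac{\langle\theta_j,\xi\rangle}d\Big|\le\frac1{100}+128\eta+161\eta<\frac1{20}.
$$
On the success event, this holds for all $j$ and $\xi$ at once. Let $\widehat\theta_j$ maximize $\Phi_j$. Then $\langle\theta_j,\widehat\theta_j\rangle\ge0.9d$. Hence, for every $\theta$, the expected fraction of correctly recovered entries is at least $0.75\cdot0.95>0.7$.

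Now let $\theta$ be uniform. Flipping $\theta_{ji}$ changes only the transition law of arm $j$, by a relative entropy of
$$
\frac{3\alpha}{4d}\log\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha^2}d .
$$
Each episode uses one arm. By the chain rule, the relative entropy between the laws of the data, averaged over $(\theta,j,i)$, is at most $2\alpha^2K/(nd)$. By Pinsker's and Jensen's inequalities, the expected fraction of correct entries is at most $\frac12+\frac\alpha2\sqrt{K/(nd)}$. Hence $K\ge0.16\,nd/\alpha^2\ge cNd/r^2$. ∎

The first family of Lemma 3 has entropy $d\log4$. Its concavity radius depends only on the bound $\varepsilon/r$ for the oscillation of the derivative. Multiplying both $\varepsilon$ and $r$ by a constant in the construction therefore shows that Theorem 1 cannot be improved, beyond logarithmic factors, as a function of $(S,A,T,\varepsilon,r,Q)$.

**Remark 1.** Adding a linear function to $h$ changes each $f_k$ only by a constant. So all policies in this environment have the same mean loss. Moreover, the hard distortions can be normalized to $h(1)=1$, which makes them distortion risk measures with Lipschitz constant at most $2$.

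## 5. Sample Complexity of Standard Classes

For $1<\beta\le2$, call $h\in\mathcal H$ *$\beta$-smooth* if $|h'(p)-h'(p')|\le|p-p'|^{\beta-1}$ for all $p,p'$. Call a nondecreasing $h$ *inverse-S* if it is concave on $[0,p_0]$ and convex on $[p_0,1]$ for some $p_0\in[0,1]$. After scaling, the concave class contains the coherent distortion risk measures with a given bound on the spectrum, as well as deviation measures such as the Gini deviation.

**Theorem 3.** *Let $A\ge2$, $S\ge4$, $T\ge2\log_2S$ and $\varepsilon\le c$. Then $K^*(\mathcal C,\varepsilon)=\widetilde\Theta(SAT\cdot\Psi)$, with $\Psi$ as follows.*

| Class $\mathcal C\subset\mathcal H$ | $\Psi$ | Exponent of $1/\varepsilon$ when $S\ge1/\varepsilon$ |
|---|---|---|
| Concave | $\varepsilon^{-2}$ | $2$ |
| $\beta$-smooth | $\varepsilon^{-2}+\varepsilon^{-2/\beta}\min\{S,\varepsilon^{-1/\beta}\}$ | $\max\{2,3/\beta\}$ |
| Nondecreasing convex, or inverse-S | $\varepsilon^{-2}\min\{S,\varepsilon^{-1/2}\}$ | $5/2$ |
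| All of $\mathcal H$, or its nondecreasing members | $\varepsilon^{-2}\min\{S,\varepsilon^{-1}\}$ | $3$ |
| The hardest class of $L$ candidates | $\varepsilon^{-2}\min\{S,\varepsilon^{-1},\log2L\}$ | from $2$ to $3$, depending on $L$ |

*Proof of Theorem 3.* For the upper bounds, apply Theorem 1 at accuracy $\varepsilon'=\varepsilon/20$. The radius is $1$ in the first row, $(\varepsilon')^{1/\beta}$ in the second, and $\varepsilon'$ in the others. An inverse-S function is the sum of the concave function $h(\min\{p,p_0\})$ and the convex function $h(\max\{p,p_0\})-h(p_0)$. The third row therefore has entropy $O(\varepsilon^{-1/2})$, by the bound of Bronshtein (1976). The last row has entropy $\log L$.

For the lower bounds, Theorem 2(i) gives the term $\varepsilon^{-2}$. Apply Theorem 2(ii) at accuracy $\varepsilon'=\varepsilon/c$. In the second row, take $r=(\varepsilon')^{1/\beta}$. The functions of Lemma 3 are then $\beta$-smooth, because
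$$
|h'(p)-h'(p')|\le\min\{r^{\beta-1},r^{\beta-2}|p-p'|\}\le|p-p'|^{\beta-1}.
$$
In the last three rows, take $r=\varepsilon'$. Use the convex family in the third row, and require $4^d\le L$ in the last.

In each case, choose $d$ as large as the upper constraints allow. If this $d$ is smaller than $8\log N$, then $\Psi=O(\varepsilon^{-2}\log N)$, and Theorem 2(i) already suffices. ∎

The last row is the finite-candidate setting of Liu et al. (2026). For non-concave candidates, each additional bit of elicited preference can cost about $SAT/\varepsilon^2$ further episodes, until $\min\{S,1/\varepsilon\}$ bits are reached. The fourth row shows that, for $\varepsilon\le1/S$, serving all Lipschitz distortions of one known loss takes about $S^2AT/\varepsilon^2$ episodes. With total rewards scaled to $[0,1]$, this is also the cost of serving every reward function under the mean (Ridel and Cohen 2026).

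## 6. Conclusion

We have determined how much data an elicit-to-optimize system needs when it is trained once for all clients. The attainable risk values can be learned at the rate $\varepsilon^{-2}$. Policies that attain them can be supplied at the same rate when the distortions are concave or sufficiently smooth. Otherwise the exponent rises, up to $3$, by an amount set by the entropy and the concavity radius of the class.

These results are statistical: the minimization in Algorithm 1 may be nonconvex, and we make no claim about running time. They do not cover discontinuous distortions such as Value-at-Risk. Theorem 1 is sharp in its parameters and for the classes in Theorem 3. We do not claim that it is sharp for every individual class.
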